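# DIFFERENTIATION OF GENERALIZED KUHN-TUCKER POINTS THROUGH PROXIMAL ITERATIONS IN SEMIALGEBRAIC CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal method of multipliers is applied to a parameterized problem of convex type with semialgebraic $\mathcal C^2$ data. Kuhn-Tucker points are assumed to exist, but uniqueness, strict complementarity and second-order conditions are not. It is shown that the iterates trace a path of finite length. Off a lower-dimensional set they are locally Lipschitz in the parameters, uniformly in the iteration count. Their Jacobians converge there in the weak* sense to the Jacobian of the Kuhn-Tucker point that the method selects, and this Jacobian almost everywhere solves Rockafellar's auxiliary problem. The Jacobians converge almost everywhere in extended linear-quadratic programming, and in the nonlinear case at almost every parameter where a local error bound holds. The results on length, Lipschitz continuity and weak* convergence hold for every semialgebraic averaged iteration with fixed points.

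**Keywords:** Sensitivity analysis, proto-derivatives, differentiation of algorithms, averaged mappings, finite length, Lipschitz stratifications.

## 1. Introduction

The problems studied here depend on a vector $w$ in an open set $W\subset\mathbb R^d$ and have the form

$$(\mathcal P(w))\qquad \text{minimize } f(w,x)+h(w,F(w,x))\text{ over } x\in X,\quad\text{where } h(w,u)=\sup_{y\in Y}\{y\cdot u-g(w,y)\}.$$

The sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are nonempty and polyhedral, and $f,F,g$ are of class $\mathcal C^2$. This is the model of Rockafellar [1], except that $g$ may also depend on $w$. We make two standing assumptions. The first is that the problem is of *convex type*: the Lagrangian

$$L(w,x,y)=f(w,x)+y\cdot F(w,x)-g(w,y)$$

is convex in $x\in X$ and concave in $y\in Y$. The second is that $W,f,F,g$ are *semialgebraic*.

**Example 1.** Taking $g\equiv0$ and $Y=\mathbb R^s_+\times\mathbb R^{m-s}$ gives convex programming with, for instance, polynomial data.

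**Example 2.** If $f(w,\cdot)$ and $g(w,\cdot)$ are convex quadratic and $F(w,\cdot)$ is affine, one has *extended linear-quadratic programming*, which includes linear and convex quadratic programming. All the coefficients, matrices included, may depend on $w$.

**Example 3.** Minimize $(x_1-x_2+w)^2+(x_2-w)^2$ subject to $x_1\ge0$ and $0\le x_3\le1$. For every $w$ the solutions fill a segment, and the constraint $x_1\geq 0$ is active with multiplier zero. Degeneracy therefore cannot be dismissed as nongeneric when the parameterization is prescribed.

Write $z=(x,y)$, $Z=X\times Y$ and $G=(\nabla_xL,-\nabla_yL)$. Let $N_Z(z)$ and $T_Z(z)$ be the normal and tangent cones to $Z$ at $z$.

**Definition 1.** *The set of generalized Kuhn-Tucker points of $(\mathcal P(w))$ is $S(w)=\{z\in Z\mid -G(w,z)\in N_Z(z)\}$. For $z\in S(w)$ and a direction $w'$, the set $S'_{w,z}(w')$ consists of the solutions $z'$ of*

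$$-\nabla_wG(w,z)w'-\nabla_zG(w,z)z'\in N_{Z_*}(z'),\qquad Z_*=T_Z(z)\cap G(w,z)^\perp. \tag{1.1}$$

Condition (1.1) is the Kuhn-Tucker condition of the *auxiliary problem* of [1], an extended linear-quadratic program. By [1, Theorem 3], this problem gives the proto-derivative of the Kuhn-Tucker mapping, provided that tilts of $f$ and shifts of $F$ are added to the parameters. That theorem needs no uniqueness. In return, it leaves open which $z\in S(w)$ to take, and which members of $S'_{w,z}(w')$ are rates of change when $w$ alone moves. In computations both choices are made by an algorithm.

**Definition 2.** *Fix $c>0$ and a semialgebraic starting point $z_0(w)$. The proximal method of multipliers [2] defines $z_{k+1}(w)$ as the unique solution in $Z$ of*

$$z_k-z_{k+1}-cG(w,z_{k+1})\in N_Z(z_{k+1}). \tag{1.2}$$

If $S(w)\neq\emptyset$, the iterates converge to a point $z_\infty(w)\in S(w)$. A common way of estimating the sensitivity of this point is to differentiate the iterations. Our question is whether that is legitimate for degenerate problems. Nonexpansiveness lets the errors of successive steps accumulate, so it gives only a bound on $\nabla z_k(w)$ proportional to $k$. It is not evident that $z_\infty$ is differentiable anywhere.

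We assume only that $S(w)\ne\emptyset$ on $W$. We prove that, off a lower-dimensional set, the Jacobians $\nabla z_k$ are locally bounded uniformly in $k$ and converge weak* to $\nabla z_\infty$, which solves (1.1) almost everywhere. We prove convergence almost everywhere for all the problems of Example 2, and for other problems under a local error bound. These statements make up Theorem 4.

The key step, in Section 2, is that every convergent orbit of a semialgebraic averaged mapping has finite length. Łojasiewicz's argument does not apply here, because a primal-dual iteration can rotate and there is no objective function that it decreases. Section 3 converts finite length into uniform Lipschitz continuity, and Section 4 treats pointwise convergence of derivatives.

## 2. Finite length of averaged iterations.

**Definition 3.** *A mapping $\Phi:\mathbb R^N\to\mathbb R^N$, with residual $r(z)=z-\Phi(z)$, is averaged with constant $\kappa>0$ if*

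$$|\Phi(z)-\Phi(\tilde z)|^2+\kappa|r(z)-r(\tilde z)|^2\le|z-\tilde z|^2\quad\text{for all } z,\tilde z. \tag{2.1}$$

*A scheme consists of an open semialgebraic set $W\subset \mathbb R^d$ and semialgebraic mappings $\Phi:W\times\mathbb R^N\to\mathbb R^N$ and $z_0:W\to\mathbb R^N$, such that the mappings $\Phi(w,\cdot)$ are averaged with a common constant and each has a fixed point. Its iterates are $z_{k+1}(w)=\Phi(w,z_k(w))$, and $r_k=z_k-z_{k+1}$.*

Continuity in $w$ is not assumed. For each $w$ it is classical [3] that $|r_k|$ is nonincreasing, that the distance from $z_k$ to any fixed point is nonincreasing, and that $z_k$ converges to a fixed point $z_\infty(w)$.

Put $\gamma=2\kappa/(1+\kappa)$ and $\Gamma(z,\tilde z)=(z-\tilde z)\cdot(r(z)-r(\tilde z))$. Inequality (2.1) says that $(1+\kappa)|r(z)-r(\tilde z)|^2\le2\Gamma(z,\tilde z)$. Hence

$$\tfrac12|r(z)-r(\tilde z)|^2\le\Gamma(z,\tilde z)\le(2-\gamma)|z-\tilde z|^2, \tag{2.2}$$

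$$\gamma\,\Gamma(z,\tilde z)\le|z-\tilde z|^2-|\Phi(z)-\Phi(\tilde z)|^2. \tag{2.3}$$

Call a subset of $W$ *thin* if it is semialgebraic, relatively closed and of dimension less than $d$. Besides closure under first-order definitions, we use three standard facts about semialgebraic objects [4].

**(S1)** If finitely many semialgebraic functions have limits, finite or infinite, along a sequence in a semialgebraic set, then they have the same limits as $s\downarrow0$ along a semialgebraic curve in that set. A bounded semialgebraic curve becomes analytic at $s=0$ when $s$ is replaced by a suitable power of $s$.

**(S2)** For a semialgebraic function $\varphi(w,t)$ there is a finite set of exponents with the following property. For each $w$, either $\varphi(w,t)=0$ for small $t>0$, or $\varphi(w,t)/t^e$ has a finite nonzero limit as $t\downarrow0$ for one of these exponents $e$. (The graphs of the functions $\varphi(w,\cdot)$ lie in plane algebraic curves of bounded degree.)

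**(S3)** A semialgebraic mapping on $W$ is $\mathcal C^1$ off a thin set. The critical values of a semialgebraic $\mathcal C^1$ mapping from a semialgebraic manifold to $\mathbb R^d$ form a set of dimension less than $d$.

In this section $C$ stands for a finite function of $w$ that is locally bounded off a thin set. It may change from line to line. By (S3), every finite semialgebraic function qualifies.

It is convenient to normalize a scheme. Let $\lambda(w)$ be $1$ plus twice the distance from $z_0(w)$ to the fixed points of $\Phi(w,\cdot)$. Take $(z-z_0(w))/\lambda(w)$ as the new variable, and $w/\sqrt{1+|w|^2}$ as the new parameter. Then (2.1) is preserved, $W$ lies in the open unit ball, $z_0=0$, and all iterates lie in the closed unit ball $B$. Since $z_0$ and $\lambda$ are $\mathcal C^1$ off a thin set, this change affects neither the hypotheses nor the conclusions of Theorems 1–3. We assume it has been made in their proofs and in Lemmas 1 and 2.

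For three points $z^0,z^1,z^2\in B$ with residuals $r^0,r^1,r^2$, put

$$p=(z^1-z^0,\;z^2-z^0),\qquad q=(r^2-r^0,\;r^0-r^1),\qquad \alpha=p\cdot q,$$

$$\mu=\max_i|r^i|,\qquad \Gamma=\sum_{i<j}\Gamma(z^i,z^j).$$

The number $\alpha$ measures the circulation of $r$ around the triangle, while $\Gamma$ measures dissipation. A bound $|\alpha|\le C\Gamma$ would amount to angle-boundedness in the sense of Brézis and Browder [5], which monotone mappings need not have. Semialgebraic mappings obey the following substitute.

**Lemma 1.** *There are an integer $K\ge2$ and a number $\theta\in(0,1]$, independent of $w$, such that all triples in $B$ satisfy*

$$|\alpha|^K\le C\,\Gamma\mu\,(|p||q|)^{K-2}\,|p|^\theta. \tag{2.4}$$

**Proof.** Only triples with $\alpha\ne0$ matter. For these, $\mu\ge|q|/3>0$, and $\Gamma\ge\frac12|q|^2>0$ by (2.2). Put

$$\delta=\frac{|\alpha|}{|p||q|}\in(0,1],\qquad \Theta=\frac{|p|^2|q|^2}{\Gamma\mu}.$$

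Fix $w$. Consider a semialgebraic curve of triples along which $\delta$ stays above a positive number. By (S1) we may suppose that $z^i(s)$ and $r^i(s)$ are analytic at $s=0$. We claim that

$$\Theta=O(|p|+s)\quad\text{as } s\downarrow0. \tag{2.5}$$

Write $p=s^a(p_0+O(s))$ and $q=s^b(q_0+O(s))$ with $p_0,q_0\ne0$. The lower bound on $\delta$ gives $p_0\cdot q_0\neq0$. If $a=b$, then $|p|=O(|q|)=O(\mu)$, so $\Theta\le2|p|^2/\mu=O(|p|)$.

Suppose that $a\ne b$, and let a dot denote the operator $s\,d/ds$. Then

$$p\cdot\dot q-\dot p\cdot q=s^{a+b}\big((b-a)\,p_0\cdot q_0+O(s)\big), \tag{2.6}$$

which has the exact order of $|p||q|$. We estimate the same quantity by comparing triples at different places on the curve. For $i\ne j$ and $|t|\le1$, let

$$\psi_{ij}(t)=\Gamma\big(z^i(s),\,z^j(se^t)\big)\ge0.$$

With the quantities indexed by $j$ evaluated at $se^t$, we have

$$\psi_{ij}'=-\dot z^j\cdot(r^i-r^j)-(z^i-z^j)\cdot\dot r^j,$$

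$$\psi_{ij}''=-\ddot z^j\cdot(r^i-r^j)+2\dot z^j\cdot\dot r^j-(z^i-z^j)\cdot\ddot r^j.$$

By analyticity, uniformly for $|t|\le1$, the vectors $\dot z^j,\ddot z^j$ are $O(s)$, the vectors $r^j,\dot r^j,\ddot r^j$ are $O(\mu(s))$, and $z^i-z^j$ is $O(|p(s)|+s)$. Also $\Gamma=O(\mu|p|)$. So there is $M=O(\mu(|p|+s))$ with $|\psi_{ij}''|\le M$ and $\psi_{ij}(0)\le\Gamma\le M$. Since $\psi_{ij}\ge0$, Taylor's formula at $t=\pm\sqrt{\Gamma/M}$ gives

$$|\psi'_{ij}(0)|\le\tfrac32\sqrt{\Gamma M}.$$

With indices taken modulo 3,

$$\sum_j\big(\psi'_{j+1,j}(0)-\psi'_{j-1,j}(0)\big)=-\sum_j\dot z^j\cdot(r^{j+1}-r^{j-1})-\sum_j(z^{j+1}-z^{j-1})\cdot\dot r^j=p\cdot\dot q-\dot p\cdot q.$$

Comparison with (2.6) yields $|p|^2|q|^2=O(\Gamma M)$, which is (2.5).

By (S1) and (2.5), for each $w$ and each $\delta_0>0$, the function $\Theta$ is bounded on the triples with $\delta\ge\delta_0$, and it tends to $0$ uniformly on them as $|p|\to0$. Apply (S2) to the supremum of $\Theta$ over these triples, regarded as a function of $(w,\delta_0)$. This gives an integer $K_0\ge0$ such that $\Theta\delta^{K_0}$ is bounded for each $w$.

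Put $K=K_0+2$. By treating $\delta<\delta_0$ and $\delta\ge\delta_0$ separately, we see that $\sup\{\Theta\delta^K : |p|\le t\}$ tends to $0$ as $t\downarrow0$. A second use of (S2) gives $\theta\in(0,1]$ such that $\Theta\delta^K/|p|^\theta$ is bounded for each $w$. Its supremum is semialgebraic in $w$, and (2.4) follows. □

**Theorem 1.** *For every scheme there are $\varepsilon\in(0,1)$ and a finite function $C(w)$, locally bounded off a thin set, such that for all $w\in W$ and all $k\ge0$*

$$\sum_{j\ge k}|r_j(w)|\le C(w)\,|r_k(w)|^{\varepsilon},\qquad |r_k(w)|\le C(w)\,(k+1)^{-1/(1-\varepsilon)}. \tag{2.7}$$

*In particular, every orbit of a semialgebraic averaged mapping with a fixed point has finite length.*

**Proof.** Consider the largest distance to the fixed point set among the points $z\in B$ with $|r(z)|\le t$. By compactness it tends to $0$ with $t$. Using (S2) and decreasing $\theta$ if necessary, we find that the distance from $z\in B$ to the fixed point set is at most $C|r(z)|^\theta$.

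Fix an index $l$ with $\mu:=|r_l|>0$. Let $I=\{l,\dots,l+\nu-1\}$ be the set of $k\ge l$ with $|r_k|>\mu/2$, and let $\rho$ be the diameter of $\{z_k\mid k\ge l\}$. These points are no farther than $z_l$ is from the fixed point nearest to $z_l$. Therefore

$$\mu\le\rho\le\min\{2,\;C\mu^\theta\}. \tag{2.8}$$

We shall prove that

$$\nu\mu\le C\mu^\varepsilon,\qquad \varepsilon=\theta^2/2. \tag{2.9}$$

The idea is that a long path in a small region must circulate on some time scale, and Lemma 1 charges for that circulation.

For a lag $\ell\ge1$ and $k\ge l$, put $\sigma_\ell(k)=(r_k+r_{k+\ell})\cdot(z_k-z_{k+\ell})$. Then $|\sigma_\ell(k)|\le2\mu\min\{\ell\mu,\rho\}$. By (2.2),

$$\sigma_1(k)=2|r_k|^2-\Gamma(z_k,z_{k+1})\ge\gamma|r_k|^2.$$

Let $\alpha_\ell(k)$ and $\Gamma_\ell(k)$ be the quantities $\alpha$ and $\Gamma$ for the triple $(z_k,z_{k+\ell},z_{k+2\ell})$. Direct expansion shows that

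$$\alpha_\ell(k)=\sigma_\ell(k)+\sigma_\ell(k+\ell)-\sigma_{2\ell}(k).$$

Denote averages over $k\in I$ by a bar. The sums of $\sigma_\ell(k)$ and of $\sigma_\ell(k+\ell)$ over $I$ differ in at most $2\ell$ terms, so

$$\frac{\bar\alpha_\ell}{2\ell}\ge\frac{\bar\sigma_\ell}{\ell}-\frac{\bar\sigma_{2\ell}}{2\ell}-\frac{2\ell\mu^2}{\nu}.$$

Let $H=2^J$ be the least power of 2 with $H\ge32\rho/(\gamma\mu)$. Then $1\le J\le C\log(4/\mu)$. If $\nu<32H/\gamma$, then $\nu\mu\le C\rho$, and (2.9) follows from (2.8). Otherwise, summing over $\ell=1,2,4,\dots,H/2$ gives

$$\sum_\ell\frac{\bar\alpha_\ell}{2\ell}\ge\frac{\gamma\mu^2}{4}-\frac{2\mu\rho}{H}-\frac{2H\mu^2}{\nu}\ge\frac{\gamma\mu^2}{8}.$$

One of these lags therefore satisfies

$$\bar\alpha_\ell\ge\frac{\gamma\ell\mu^2}{4J}. \tag{2.10}$$

On the other hand, (2.3) telescopes along the orbit:

$$\gamma\sum_{k\ge l}\Gamma(z_k,z_{k+\ell})\le|z_l-z_{l+\ell}|^2\le\ell^2\mu^2.$$

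The same holds with lag $2\ell$, so $\bar\Gamma_\ell\le6\ell^2\mu^2/(\gamma\nu)$. Our triples have $|p|\le\min\{3\ell\mu,2\rho\}$ and $|q|\le3\mu$, and their residuals have norm at most $\mu$. Average (2.4) over $I$, and use Jensen's inequality and (2.10), to obtain

$$\Big(\frac{\ell\mu^2}{J}\Big)^K\le C\,\frac{\ell^2\mu^3}{\nu}\,(\ell\mu^2)^{K-2}\rho^\theta.$$

The lag cancels, leaving $\nu\mu\le CJ^K\rho^\theta\le C\mu^{\theta^2}\log^K(4/\mu)$. This proves (2.9).

Now cut the indices $j\ge k$ with $r_j\neq 0$ into consecutive windows of this kind, with initial residual norms $\mu_i$ and lengths $\nu_i$. Since $\mu_{i+1}\le\mu_i/2$,

$$\sum_{j\ge k}|r_j|\le\sum_i\nu_i\mu_i\le C\sum_i\mu_i^\varepsilon\le C|r_k|^\varepsilon.$$

If the windows are started at $0$ instead, and $k$ falls in the $i$th one, then

$$k+1\le\sum_{j\le i}\nu_j\le C\sum_{j\le i}\mu_j^{\varepsilon-1}\le C\mu_i^{\varepsilon-1}\le C|r_k|^{\varepsilon-1}.$$

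This is the second estimate in (2.7). □

## 3. Uniform dependence on parameters.

To compare orbits for neighboring parameters, we want the error made in a step to be proportional to the length of that step. The tool is the existence of Lipschitz stratifications. It is due to Mostowski [6] for complex analytic sets and to Parusiński [7] for subanalytic sets; Nguyen and Valette [8] cover the semialgebraic category. We need only the following consequence of their extension property for vector fields [7, §1].

**(S4)** A compact semialgebraic set $E$ has a finite partition into semialgebraic $\mathcal C^1$ manifolds, called strata, with two properties. Each of finitely many prescribed semialgebraic subsets of $E$ is a union of strata. Every vector tangent to a stratum at a point extends to a Lipschitz vector field on $E$ that is everywhere tangent to the strata.

We apply this to the graph of $\Phi$ and the diagonal together. A related device is used for contact equivalence of mappings in [9].

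**Lemma 2.** *There is a thin set $\Sigma$ such that each point of $W\setminus\Sigma$ has a neighborhood $U$, a constant $\Lambda$, and a bounded Lipschitz mapping $\Xi:U\times B\to\mathbb R^{N\times d}$ with the following property. Whenever $w\in U$, $z\in B$ and $z^+:=\Phi(w,z)\in B$, there are $\mathcal C^1$ mappings $a,b$ near $w$ with*

$$a(w)=z,\qquad b(\tilde w)=\Phi(\tilde w,a(\tilde w)),$$

$$|\nabla a(w)-\Xi(w,z)|+|\nabla b(w)-\Xi(w,z^+)|\le\Lambda|z-z^+|. \tag{3.1}$$

**Proof.** Let $E$ be the product of the closed unit ball of $\mathbb R^d$ with $B\times B$, with points $(w,z,z^+)$. Stratify $E$ by (S4), prescribing the subsets $\{w\in W,\ z^+=\Phi(w,z)\}$ and $\{z^+=z\}$. Let $\Sigma$ be the closure in $W$ of the set of critical values of the projections of the strata to $w$-space. It is thin by (S3).

Take $\bar w\in W\setminus\Sigma$. At any point of $E$ over $\bar w$, (S4) provides $d$ Lipschitz fields, tangent to the strata, whose $w$-components at that point form the identity matrix. Multiplying by the inverse of the matrix of $w$-components, we make those components equal to the identity throughout a neighborhood of the point.

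The fiber over $\bar w$ is compact. A Lipschitz partition of unity therefore yields a ball $U\subset W\setminus\Sigma$ around $\bar w$ and bounded Lipschitz matrix functions $V,V^+$ on $U\times B\times B$ such that $(w',Vw',V^+w')$ is tangent to the strata for every $w'$. Tangency to the strata of the diagonal forces $V=V^+$ where $z^+=z$. Put

$$\Xi(w,z)=V(w,z,z)=V^+(w,z,z).$$

The stratum through $(w,z,\Phi(w,z))$ lies in the graph of $\Phi$ and projects submersively to $w$-space there. It thus has a local $\mathcal C^1$ section $\tilde w\mapsto(\tilde w,a(\tilde w),b(\tilde w))$ through that point with $\nabla a(w)=V(w,z,z^+)$ and $\nabla b(w)=V^+(w,z,z^+)$. Inequality (3.1) follows from the Lipschitz continuity of $V$ and $V^+$. □

**Theorem 2.** *For every scheme there is a thin set $\Sigma$ such that each point of $W\setminus\Sigma$ has a neighborhood on which $z_0,z_1,z_2,\dots$ and $z_\infty$ are Lipschitz with a common constant. Moreover $\nabla z_k\to\nabla z_\infty$ in the weak\* sense:*

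$$\int\varphi\,\nabla z_k\,dw\;\longrightarrow\;\int\varphi\,\nabla z_\infty\,dw \tag{3.2}$$

*for every integrable function $\varphi$ with compact support in $W\setminus\Sigma$.*

**Proof.** Let $\Sigma$ contain the thin sets of the normalization, of Theorem 1 and of Lemma 2. Take a ball $U$ as in Lemma 2, small enough that the lengths $\sum_j|r_j(w)|$ are bounded on it. For $w\in U$ define

$$e_k=\limsup_{\tilde w\to w}\frac{|z_k(\tilde w)-z_k(w)-\Xi(w,z_k(w))(\tilde w-w)|}{|\tilde w-w|}.$$

Then $e_0=|\Xi(w,0)|$. Let $a_k,b_k$ be the mappings of Lemma 2 for $z=z_k(w)$. Because $\Phi(\tilde w,\cdot)$ is nonexpansive,

$$|z_{k+1}(\tilde w)-b_k(\tilde w)|\le|z_k(\tilde w)-a_k(\tilde w)|.$$

Together with (3.1), this gives $e_{k+1}\le e_k+\Lambda|r_k(w)|$. The pointwise Lipschitz constant of $z_k$ at $w$ is consequently at most

$$2\sup|\Xi|+\Lambda\sum_j|r_j(w)|.$$

This is bounded independently of $k$ and of $w\in U$. Since $U$ is convex, the same bound is a Lipschitz constant on $U$ for every $z_k$, and hence for $z_\infty$.

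The convergence $z_k\to z_\infty$ is then locally uniform off $\Sigma$, and the Jacobians exist almost everywhere by Rademacher's theorem. Integration by parts proves (3.2) for smooth $\varphi$. The uniform bound extends it to integrable $\varphi$. □

## 4. Convergence of derivatives.

Off $\Sigma$ each $z_k$ is locally Lipschitz and semialgebraic, so it has one-sided directional derivatives $z_k'(w;w')$. To follow them as $k$ grows, we need a fact about products of matrices. It is essentially known [10], [11], and we include a short proof.

**Lemma 3.** *For a finite set $\mathcal A$ of averaged $N\times N$ matrices there is a norm $\|\cdot\|$ such that*

$$\|A\eta\|+|A\eta-\eta|\le\|\eta\|\qquad\text{for all } A\in\operatorname{conv}\mathcal A,\ \eta\in\mathbb R^N. \tag{4.1}$$

**Proof.** For $\mathcal I\subset\mathcal A$, let $E_{\mathcal I}$ be the space of vectors fixed by all members of $\mathcal I$. A nonexpansive matrix and its transpose fix the same vectors, so the members of $\mathcal I$ leave $E_{\mathcal I}^\perp$ invariant. Constants in this proof depend only on $\mathcal A$.

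We first show by induction on $|\mathcal I|$ that any product $P$ in which exactly the members of $\mathcal I$ occur satisfies

$$\operatorname{dist}(\eta,E_{\mathcal I})\le C\beta,\qquad\text{where }\beta^2=|\eta|^2-|P\eta|^2. \tag{4.2}$$

This is trivial for the empty product. Otherwise write $P=P_2AP_1$, where $A$ is the last matrix to make its first appearance, so that $P_1$ involves exactly the members of $\mathcal J=\mathcal I\setminus\{A\}$. By induction $\operatorname{dist}(\eta,E_{\mathcal J})\le C\beta$, and hence $|P_1\eta-\eta|\le C\beta$. By (2.1), $|AP_1\eta-P_1\eta|\le C\beta$, so $P_1\eta$ lies within $C\beta$ of $E_{\{A\}}$. Thus $\eta$ lies within $C\beta$ of both subspaces, and (4.2) follows. In particular, these products $P$ contract $E_{\mathcal I}^\perp$ by a fixed factor less than 1.

Next, any path $\eta_{j+1}=A_j\eta_j$ with $A_j\in\mathcal I$ has length at most $C|\eta_0|$. We again use induction, and may assume $\eta_0\in E_{\mathcal I}^\perp$. Cut the sequence of matrices into consecutive shortest blocks that contain all of $\mathcal I$, followed by a remainder. A block without its last term involves a proper subset of $\mathcal I$, and so does the remainder. Each therefore contributes at most $C$ times the norm of its initial vector, and these norms decrease geometrically.

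Define $\|\eta\|$ as the supremum, over all finite paths from $\eta$ with matrices in $\mathcal A$, of the length of the path plus the Euclidean norm of its endpoint. This is a norm, and it satisfies (4.1) for $A\in\mathcal A$. The left side of (4.1) is convex in $A$, so the inequality extends to $\operatorname{conv}\mathcal A$. □

**Definition 4.** *The mapping $\Phi$ is piecewise smooth at $(w,z)$ if it is continuous on a neighborhood of $(w,z)$ and agrees at each point of that neighborhood with one of finitely many semialgebraic $\mathcal C^1$ mappings $\Phi_i$.*

**Theorem 3.** *Consider a scheme, and a point $w\notin\Sigma$ such that $\Phi$ is piecewise smooth at $(w,z_\infty(w))$. Suppose that either the mappings $\Phi_i$ are affine in $z$, or $z_k(w)$ converges at a geometric rate. Then for every direction $w'$*

$$\sum_k|z'_{k+1}(w;w')-z'_k(w;w')|<\infty. \tag{4.3}$$

*At almost every $w$ having these properties, $\nabla z_k(w)\to\nabla z_\infty(w)$.*

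**Proof.** Write $\bar z=z_\infty(w)$. The interiors of the sets $\{\Phi=\Phi_i\}$ have dense union near $(w,\bar z)$. We may therefore discard each $\Phi_i$ for which $(w,\bar z)$ is not in the closure of that interior. The remaining matrices $\nabla_z\Phi_i(w,\bar z)$ are limits of partial Jacobians of $\Phi$, so they are averaged. Let $\mathcal A$ be the set of these matrices, and for large $k$ put

$$\omega_k=\max_i|\nabla_z\Phi_i(w,z_k(w))-\nabla_z\Phi_i(w,\bar z)|.$$

In the affine case $\omega_k=0$. In the other case, (S2) and continuity give $\omega_k=O(|z_k(w)-\bar z|^e)$ for some $e>0$. Either way $\sum\omega_k<\infty$.

Let $a_k,b_k$ be as in the proof of Theorem 2, and let $w_t=w+tw'$. For large $k$ and small $t>0$, the segment from $a_k(w_t)$ to $z_k(w_t)$ splits into finitely many intervals on each of which $\Phi(w_t,\cdot)$ agrees with some $\Phi_i(w_t,\cdot)$. Integrate along this segment, divide by $t$, and let $t\downarrow0$ along a subsequence. With $z_k'=z_k'(w;w')$, the result is

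$$z'_{k+1}-\nabla b_k(w)w'=A_k\big(z_k'-\nabla a_k(w)w'\big),\qquad A_k\in\operatorname{conv}_i\{\nabla_z\Phi_i(w,z_k(w))\}.$$

Choose $\bar A_k\in\operatorname{conv}\mathcal A$ within $\omega_k$ of $A_k$. The vectors $\eta_k=z_k'-\Xi(w,z_k(w))w'$ are bounded by Theorem 2. By (3.1),

$$\eta_{k+1}=\bar A_k\eta_k+\xi_k,\qquad |\xi_k|=O(|r_k|+\omega_k).$$

The errors $\xi_k$ are summable by Theorem 1. Lemma 3 gives

$$|\eta_{k+1}-\eta_k|\le\|\eta_k\|-\|\eta_{k+1}\|+\|\xi_k\|+|\xi_k|,$$

so the sequence $\eta_k$ has finite length. So does $\Xi(w,z_k(w))w'$, because $\Xi$ is Lipschitz. This proves (4.3).

Finally, consider the Borel set of points of $W\setminus\Sigma$ at which all the $z_k$ are differentiable and $\nabla z_k$ converges. By (4.3) it contains almost every $w$ having the stated properties. By dominated convergence and (3.2), the limit equals $\nabla z_\infty$ almost everywhere on this set. □

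We return to $(\mathcal P(w))$ for the principal result. Say that the *error bound* holds at $w$ if there is $\beta$ such that

$$\operatorname{dist}(z,S(w))\le\beta\operatorname{dist}\big(0,\,G(w,z)+N_Z(z)\big)\quad\text{for all } z\in Z\text{ near } z_\infty(w). \tag{4.4}$$

This does not require $z_\infty(w)$ to be isolated in $S(w)$.

**Theorem 4.** *Let $(\mathcal P(w))$ be of convex type with semialgebraic $\mathcal C^2$ data, and suppose $S(w)\ne\emptyset$ for all $w\in W$. Let $z_k$ be generated by (1.2) from a semialgebraic starting point. There is a thin set $\Sigma$ for which the following hold.*

(a) *For every $w\in W$ the iterates trace a path of finite length, with the estimates (2.7).*

(b) *On $W\setminus\Sigma$ the iterates are locally Lipschitz uniformly in $k$, their limit $z_\infty$ is a locally Lipschitz selection of $S$, and $\nabla z_k\to\nabla z_\infty$ in the sense of (3.2). For almost every $w$,*

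$$\nabla z_\infty(w)w'\in S'_{w,z_\infty(w)}(w')\quad\text{for all } w'. \tag{4.5}$$

(c) *For $w\notin\Sigma$, the derivative $z'_{k+1}=z'_{k+1}(w;w')$ is obtained from $z_k'$ as the unique solution of*

$$z_k'-z'_{k+1}-c\big[\nabla_wG(w,z_{k+1})w'+\nabla_zG(w,z_{k+1})z'_{k+1}\big]\in N_{Z_k}(z'_{k+1}), \tag{4.6}$$

*where $Z_k=T_Z(z_{k+1})\cap[z_k-z_{k+1}-cG(w,z_{k+1})]^\perp$.*

(d) *In extended linear-quadratic programming, the solutions of (4.6) converge for every $w\notin\Sigma$ and every $w'$, and $\nabla z_k(w)\to\nabla z_\infty(w)$ for almost every $w\in W$. In the general case they converge for every $w\notin\Sigma$ at which the error bound holds, and $\nabla z_k(w)\to\nabla z_\infty(w)$ for almost every such $w$.*

**Proof.** The mapping $G(w,\cdot)+N_Z$ is maximal monotone. The mapping $\Phi(w,\cdot):z_k\mapsto z_{k+1}$ is its resolvent, so it is averaged with $\kappa=1$ and has $S(w)$ as its fixed point set [2]. The graph of $\Phi$ is semialgebraic. Thus we have a scheme, and Theorems 1 and 2 give (a) and the first sentence of (b).

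We use the reduction lemma for polyhedral sets [12, Lemma 2E.4]: near a point $(z,v)$, the graph of $N_Z$ coincides with the translate by $(z,v)$ of the graph of the normal cone mapping of $T_Z(z)\cap v^\perp$. The latter graph is a closed cone. It therefore contains the right derivative of any curve in the graph of $N_Z$ that starts at $(z,v)$ and has such a derivative.

Apply this along $w_t=w+tw'$ to the curve $(z_\infty(w_t),-G(w_t,z_\infty(w_t)))$. This gives (4.5) wherever $z_\infty$ is differentiable. Applying it to (1.2) gives (4.6). Monotonicity and continuity make $\nabla_zG(w,z)$ positive semidefinite on the subspace parallel to $Z$, for every $z\in Z$. Hence (4.6) has only one solution.

For (d) we verify the hypotheses of Theorem 3 at $\bar z=z_\infty(w)$. Monotonicity gives

$$|\Phi(\tilde w,z)-\Phi(w,z)|\le c\,|G(\tilde w,\Phi(w,z))-G(w,\Phi(w,z))|,$$

so $\Phi$ is jointly continuous. Consider a face of $Z$ whose relative interior contains values $\Phi(\tilde w,z)$ for $(\tilde w,z)$ arbitrarily near $(w,\bar z)$. Let $E_i$ be its parallel subspace. The face contains $\bar z$, and those values $z^+$ solve

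$$z^+\in\bar z+E_i,\qquad z-z^+-cG(\tilde w,z^+)\perp E_i. \tag{4.7}$$

By continuity, $(\tilde w,z,z^+)=(w,\bar z,\bar z)$ also solves (4.7). The matrix $I+c\nabla_zG(w,\bar z)$ is positive definite on $E_i$. By the implicit function theorem, (4.7) has a locally unique solution $z^+=\Phi_i(\tilde w,z)$, which is $\mathcal C^1$ and semialgebraic. There are finitely many faces, so $\Phi$ is piecewise smooth at $(w,\bar z)$.

In extended linear-quadratic programming $G$ is affine in $z$, and then so is each $\Phi_i$. If instead (4.4) holds, put $d_k=\operatorname{dist}(z_k,S(w))$. Since $r_k/c\in G(w,z_{k+1})+N_Z(z_{k+1})$, for large $k$ we have

$$d_k\le|r_k|+d_{k+1}\le(1+\beta/c)|r_k|.$$

Inequality (2.1) gives $d_{k+1}^2\le d_k^2-|r_k|^2$. Thus $d_k$ decreases geometrically, and so does the bound $2d_k$ on $|z_k-\bar z|$. Theorem 3 applies in both cases. □

Each step (4.6) is a strongly monotone extended linear-quadratic problem of the same kind as the auxiliary problem. The following examples show why the exceptional sets and the averaging hypothesis are needed.

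**Example 4.** Minimize $wx$ over $[-1,1]$, starting from $x_0=0$. Then $\nabla x_k(0)=-ck$. The set $\Sigma$ cannot be omitted from (b).

**Example 5.** Minimize $\frac12(x-w)^2$ over $x\ge0$, starting from $x_0=1$. The iterates are Lipschitz in $w$ with constant 1, and $x_\infty(w)=\max\{w,0\}$. At $w=0$ all iterates are positive and $x'_k(0;w')\to w'$. For $w'<0$ this limit does not solve the auxiliary problem. The identification of the limit in (d) can therefore fail on a null set, even where the iterates are uniformly Lipschitz.

**Example 6.** On $\mathbb R^2=\mathbb C$, let $\Phi(w,z)=\zeta(w)z/\sqrt{1+|z|^2}$ with $\zeta(w)=(1+iw)/(1-iw)$. This mapping is semialgebraic and nonexpansive in $z$. From $z_0=1$ one gets $z_k=\zeta^k/\sqrt{k+1}\to0$. The path has infinite length for all $w\ne0$, and $|\nabla z_k(w)|\to\infty$ for all $w$. Theorems 1 and 2 thus fail for mappings that are merely nonexpansive, even when the iterates converge.

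Theorems 1 and 2 do not use polyhedrality or smoothness. They apply to the proximal point, forward-backward and Douglas-Rachford iterations for semialgebraic data, whenever these are averaged and have fixed points [3]. This includes Douglas-Rachford splitting for semidefinite programs that have Kuhn-Tucker points. Pointwise convergence of the Jacobians, however, has been proved here only under the hypotheses of Theorem 3. We do not know whether the error bound can be removed from the nonlinear case of Theorem 4(d).

Theorem 4 may be compared with earlier work on differentiating iterations. Gilbert [13] treats smooth mappings whose Jacobian at the fixed point has spectral radius less than 1. Bolte, Pauwels and Vaiter [14] allow nonsmooth mappings and obtain convergence of Jacobians almost everywhere, under a uniform contraction hypothesis. Bogensperger, Chambolle and Pock [15] treat strongly convex-concave saddle problems. Mehmood and Ochs [16] use partial smoothness together with nondegeneracy and positive definiteness conditions. In all these settings the solution is locally unique. Pauwels and Vaiter [17] handle the line of fixed points of the Sinkhorn iteration through its special structure. Bolte, Pauwels and Traoré [18] dispense with smoothness and uniqueness, but they differentiate the optimal value rather than the solution. Several of these works give linear rates for the derivatives, which Theorem 4 does not.

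As for Theorem 1, finite length is well known for descent methods, through Łojasiewicz's inequality [19]. For general averaged mappings the residual is $o(k^{-1/2})$, and this exponent is sharp in Hilbert space [20]. Borwein, Li and Tam [21] derive polynomial rates from Hölder error bounds, but those rates do not make the steps summable when the Hölder exponent is small. Theorem 1 gives a residual of order $k^{-1-\varepsilon'}$, for some $\varepsilon'>0$, for every semialgebraic averaged mapping with a fixed point. We know of no earlier result of that kind.
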